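\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}

\title{Randomized Neural Networks of Fixed Width with a Partition of Unity:
Nonconvergence and a Logarithmic Law under Adaptive Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
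\maketitle

\begin{abstract}
This paper studies what mesh refinement can achieve in the adaptive
physics-informed randomized neural network (PIRaNN) method of Bi and Deng. Each
cube of a dyadic partition carries $N$ affinely rescaled neurons, sampled
uniformly from a set of scale $M$. We keep $N$ and $M$ fixed, never redraw the
neurons of a cube, and use no output bias. The dimension is $d\ge2$, and the
activation belongs to an analytic class containing the Gaussian and
$\tanh(t+\frac12)-\tanh(t-\frac12)$. For each nonzero solution of the Poisson
problem, almost surely, the broken $H^1$ error is bounded below over all
partitions, and the least-squares solutions with bounded boundary penalty fail to
converge in $L^2$ under every marking strategy. If all cubes share one sample,
even the best $L^2$ error is bounded below. If the samples are independent, the
best $L^2$ error with $n$ cubes for a nonzero $u\in H^s$, $s>0$, is almost surely
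asymptotic to
\[
 C_*\|u\|_{L^2}\,(\log n)^{-1/\gamma}(\log\log n)^{-b/\gamma},
\]
where $C_*,\gamma,b$ do not depend on $u$. We prove that $\gamma=(d+1)/2$, for all
$N$ and $M$, when $d\ge3$, and also when $d=2$ and the activation is Gaussian. For
the other activations in $d=2$ we obtain $1\le\gamma\le3/2$. Adding polynomials to
the local spaces restores the finite element order of best approximation for
smooth targets, and the neurons do not raise that order.
\end{abstract}

\section{Introduction}

Randomized neural networks (RaNNs) fix their hidden parameters by sampling, so
that a linear PDE leads to a linear least-squares problem. They go back to the
extreme learning machine \cite{HZS}, and they are often combined with a domain
decomposition or a partition of unity (PoU) \cite{DL,CCEY}. Bi and Deng \cite{BD}
made this combination adaptive. They sample $N$ neurons on a reference cube, map
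them affinely to every element, and refine the mesh by D\"orfler marking
\cite{Dorfler}, while $N$ and the sampling scale $M$ stay fixed. The design is
motivated by their approximation theorem, in which rougher targets call for larger
hidden weights: on an element of size $h$ the physical weights have size $M/h$.
The method performs well in their experiments, and they name its convergence
theory as a direction for future work.

Most approximation results for RaNNs concern a different limit, in which the
domain is fixed and $N\to\infty$. Optimal Sobolev rates are known for prescribed
analytic features \cite{LMX} and, up to logarithms, for random sigmoidal features
\cite{FW}. Spectral rates are known for random Fourier features \cite{MY2}, and
lower bounds in this limit appear in \cite{CLP,MX}. The closest result on mesh
refinement is due to Ming and Yu \cite[Corollary~2.11]{MY1}. For trigonometric
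features in one dimension, they prove algebraic convergence in $h$ when the
physical weights have size $h^t$, with $t$ above a threshold larger than $-1$. The
scaling of \cite{BD} is the case $t=-1$, which they do not cover.

Rescaling a fixed family of functions with the mesh is a classical source of
saturation. For shift-invariant spaces, convergence is tied to the reproduction of
polynomials \cite{SF}. Saturation errors are central to the approximate
approximations of Maz'ya and Schmidt \cite{MS}. In radial basis function methods
they are called stagnation errors and are removed by adding polynomials
\cite{FFBB}. These results suggest that uniform refinement must stall for the
spaces of \cite{BD} too. They do not decide the adaptive problem. When every new
element receives a fresh sample, some elements reproduce constants to any
prescribed accuracy, and an adaptive method can keep those and split the others.
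We show that this does produce convergence of best approximations in $L^2$,
although not in $H^1$, and we find its speed.

We work in dimension $d\ge2$ with dyadic refinement, fixed $N$ and $M$, no output
bias and no redrawing. The activation satisfies Assumption~\ref{ass}, which covers
both examples named in \cite{BD}. The main contributions are as follows.

\begin{itemize}
\item[1.] We show that no convergence theorem holds for the method in this form
(Theorem~\ref{thm:non} and Corollary~\ref{cor:non}). For every nonzero solution of
the Poisson problem, almost surely, the error of the least-squares solution has a
positive lower bound that is uniform over all partitions, provided the boundary
penalty is bounded. If the mesh size tends to zero, the computed solution tends to
zero in measure.

\item[2.] For independent samples and nonzero $u\in H^s$, $s>0$, we find the exact
almost sure asymptotics of the best $L^2$ error with $n$ elements
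(Theorem~\ref{thm:log}). Up to a power of $\log\log n$, the rate is
$(\log n)^{-1/\gamma}$. The lower bound allows the partition to depend on $u$ and
on all samples, including those of cubes not yet created. It is attained by a rule
that never looks at $u$.

\item[3.] We prove that $\gamma=(d+1)/2$, whatever $N$ and $M$ are, if $d\ge3$ or
if $d=2$ and the activation is Gaussian (Theorem~\ref{thm:ball}). For the other
activations in $d=2$, including the difference of two $\tanh$ functions, we prove
only $1\le\gamma\le3/2$. Here $\gamma$ is the small-ball exponent of the distance
from the constant function to the span of $N$ random neurons.

\item[4.] If polynomials of degree $q$ are added, the best error in the broken
$H^k$ seminorm, $k\le q$, has order exactly $n^{-(q+1-k)/d}$ in probability, for
targets in $C^{q+1}$ with a nonzero derivative of order $q+1$
(Theorem~\ref{thm:poly}).
\end{itemize}

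Several tools come from other subjects. Removing ridge functions by directional
derivatives is standard \cite{Pinkus}. Volume asymptotics of the form
$t^\gamma\log^b(1/t)$ also underlie singular learning theory \cite{Watanabe}. The
threshold rule in Section~\ref{sec:log} is the classical one for stopping an
i.i.d.\ sequence \cite{Moser,KK}, and the recursion for the best partition is that
of tree pruning \cite{BFOS}. In the Gaussian case we use a zero count of Kalai,
Moitra and Valiant \cite{KMV}.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:const} studies the
approximation of constants on the reference cube. Section~\ref{sec:adapt} proves
the results on adaptive refinement, and Section~\ref{sec:con} concludes. Two
lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

We write $A\lesssim B$ for $A\le CB$. The positive constants $C,c$ may depend on
$d,N,M,\sigma,\Omega$, on a fixed polynomial degree, and in
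Section~\ref{sec:adapt} on the target $u$. They do not depend on the sampled
parameters or on the partition. Functions are real valued, and $\|\cdot\|$ is the
norm of $L^2(\Omega)$.

\subsection{RaNNs with a PoU}

Let $d\ge2$, let $\cQ_0$ consist of $n_0$ disjoint congruent axis-parallel open
cubes, and let $\Omega$ be the interior of the union of their closures. This
includes the L-shaped domain. Splitting every cube of $\cQ_\ell$ into $2^d$ equal
children gives $\cQ_{\ell+1}$, the cubes of level $\ell+1$. For almost every
$x\in\Omega$, let $Q_\ell(x)$ be the cube of level $\ell$ containing $x$. A
\emph{partition} $\cP$ is a finite family of disjoint cubes, of any levels, that
covers $\Omega$ up to a null set.

Let $K=[-1,1]^d$. We denote by $\|\cdot\|_K$ and $\dist_K$ the $L^2$ norm and
distance for the uniform probability measure on $K$. Fix $N\ge1$ and $M>0$. As in
\cite[Section~5]{BD}, the parameters $\theta_i=(A_i,B_i)$, $1\le i\le N$, are
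independent and uniform on
\[
 \Theta=\{A\in\R^d:|A|\le M/2\}\times[-M,M].
\]
For $\bth=(\theta_1,\dots,\theta_N)$, put
\[
 \phi_i(x)=\sigma(A_i\cdot x+B_i),\qquad
 V(\bth)=\operatorname{span}\{\phi_1,\dots,\phi_N\},\qquad
 D(\bth)=\dist_K(1,V(\bth)).
\]
Each cube $Q$ has a sample $\bth_Q$, drawn once, and a map $T_Q$ onto $K$ composed
of a translation and a dilation. There are two models.
\begin{itemize}
\item In the \emph{shared model}, all $\bth_Q$ are equal \cite[(4.2)]{BD}.
\item In the \emph{independent model}, the $\bth_Q$ are independent
\cite[(4.3)]{BD}.
\end{itemize}
The trial space $V(\cP)$ consists of the functions $v$ with
$v\circ T_Q^{-1}\in V(\bth_Q)$ for all $Q\in\cP$. Thus
\begin{equation}\label{eq:split}
 \dist(u,V(\cP))^2=\sum_{Q\in\cP}|Q|\,\delta_Q(u)^2,\qquad
 \delta_Q(u):=\dist_K\bigl(u\circ T_Q^{-1},V(\bth_Q)\bigr).
\end{equation}
Derivatives of functions in $V(\cP)$ are always taken cube by cube.

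\subsection{PIRaNNs for solving PDEs}

Consider $-\Delta u=f$ in $\Omega$ and $u=g$ on $\partial\Omega$, with
$f\in L^2(\Omega)$ and $g\in L^2(\partial\Omega)$. The PIRaNN solution $u_\cP$ is a
minimizer over $V(\cP)$ of
\begin{equation}\label{eq:loss}
 \mathcal L(v)=\|\Delta v+f\|^2
 +\lambda_{\partial\Omega}\|v-g\|_{L^2(\partial\Omega)}^2+J_\cP(v).
\end{equation}
Here $J_\cP$ penalizes the jumps of $v$ and $\nabla v$ across interior faces. We
use only that $J_\cP\ge0$ and $J_\cP(0)=0$, so the interface weights are arbitrary.
An adaptive algorithm produces a sequence of partitions. Our lower bounds hold for
all partitions at once, so the indicators and the marking rule need not be
specified.

\subsection{Activation functions and nondegeneracy}

\begin{assumption}\label{ass}
The function $\sigma$ is real analytic on $\R$, $\sigma(0)\ne0$, and $0$ is the
only real zero of $\sigma'$. For every $m\ge1$, all real zeros of $\sigma^{(m)}$
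are simple. In particular, $\sigma$ is not a polynomial.
\end{assumption}

This assumption is in force throughout. The next lemma is proved in
Appendix~\ref{app:A}.

\begin{lemma}\label{lem:act}
The functions $e^{-t^2}$ and $\tanh(t+\frac12)-\tanh(t-\frac12)$ satisfy
Assumption~\ref{ass}.
\end{lemma}

We use the following consequence of the theorem of Comte, Lion and Rolin
\cite{CLR} on volumes of subanalytic families.
\begin{quote}
\textbf{(V)} Let $G_0,G_1$ be real analytic on $\R^k$, and let $X\subset\R^k$ be
compact and semialgebraic. For small $t>0$, the volume of
$\{x\in X:G_1(x)\le tG_0(x)\}$ is a polynomial in $\log(1/t)$ whose coefficients
are convergent Puiseux series in $t$.
\end{quote}
If this volume is positive and tends to zero with $t$, it is therefore asymptotic
to $ct^a\log^b(1/t)$, with $a>0$ rational and $b\ge0$ an integer. In particular, a
real analytic function $G\not\equiv0$ satisfies
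\begin{equation}\label{eq:sub}
 \operatorname{vol}\{x\in X:|G(x)|\le t\}\le Ct^c,\qquad t>0.
\end{equation}

Let $\Pi_q$ denote the polynomials of total degree at most $q$, with
$\Pi_{-1}=\{0\}$.

\begin{lemma}\label{lem:nondeg}
Let $\kappa(\bth)$ be the least constant such that
$\|v\|_K\le\kappa\min(\|\nabla v\|_K,\|\Delta v\|_K)$ for all $v\in V(\bth)$. Fix
$q\ge-1$. There are $C,c>0$ such that, for all $t>0$ and all
$\varphi\in L^2(K)\setminus\Pi_q$,
\begin{align}
 \Prob\bigl(\kappa(\bth)\ge1/t\bigr)&\le Ct^c,\label{eq:kappa}\\
 \Prob\bigl(\dist_K(\varphi,\Pi_q+V(\bth))\le t\,\dist_K(\varphi,\Pi_q)\bigr)
 &\le Ct^c.\label{eq:anti}
\end{align}
\end{lemma}

\begin{proof}
Let $A_1,\dots,A_k$ be nonzero and pairwise nonparallel, and let $m\ge0$. Then the
functions $\sigma^{(m)}(A_i\cdot x+B_i)$ are linearly independent modulo
polynomials. Indeed, suppose that a combination with coefficients $w_i$ is a
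polynomial, and fix $j$. For each $i\ne j$, differentiate in a direction
orthogonal to $A_i$ but not to $A_j$. Then differentiate along $A_j$ until the
polynomial disappears. What remains is a nonzero multiple of
$w_j\sigma^{(m')}(A_j\cdot x+B_j)$ for some $m'$, so $w_j=0$.

It follows that the Gram determinants of $(\partial_1\phi_i)_i$ and of
$(\Delta\phi_i)_i$ are nonzero analytic functions of $\bth$. The Gram matrices are
bounded on $\Theta^N$, so their least eigenvalues are at least $c$ times their
determinants. Since $\|\sum w_i\phi_i\|_K\lesssim|w|$, the bound \eqref{eq:kappa}
follows from \eqref{eq:sub}.

For \eqref{eq:anti}, let $P$ be the orthogonal projection onto $\Pi_q^\perp$. We
may assume that $\|P\varphi\|_K=1$ and $t\le1/2$. Suppose that the event occurs for
two independent samples $\bth$ and $\bth'$. Then there are $v\in PV(\bth)$ and
$v'\in PV(\bth')$ with $\|v\|_K\ge1/2$ and $\|v-v'\|_K\le2t$. Hence the Gram matrix
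of the $2N$ projected neurons has an eigenvalue $O(t^2)$, and its determinant is
$O(t^2)$. This determinant is a nonzero analytic function of $(\bth,\bth')$ that
does not involve $\varphi$. By \eqref{eq:sub}, the square of the probability in
\eqref{eq:anti} is at most $Ct^{c}$.
\end{proof}

\section{Approximation of constants by RaNNs}\label{sec:const}

On a small cube the target is nearly constant, so the local error is governed by
$D(\bth)$. A single neuron with $|A|,|B|\lesssim\sqrt t$ already gives $D\le t$, and
this has probability of order $t^{(d+1)/2}$. We must show that cancellations among
many neurons do not make small values of $D$ much more likely.

Write $A_i=a_i\omega_i$ with $a_i=|A_i|$, and let
$s_{il}=(1-(\omega_i\cdot\omega_l)^2)^{1/2}$ be the sine of the angle between two
directions.

\begin{lemma}\label{lem:angle}
Let $\bth\in\Theta^N$ satisfy $0<a_1\le\dots\le a_N$ and $s_{il}>0$ for $i\ne l$.
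Put $\hat s_i=\min_{l>i}s_{il}$ and $S=\hat s_1\cdots\hat s_{N-1}$. Then
\begin{equation}\label{eq:angle}
 D(\bth)\gtrsim a_1(a_1+|B_1|)\,a_2\cdots a_N\,S .
\end{equation}
\end{lemma}

\begin{proof}
The right side is bounded, so we may assume that $D\le1/2$. Let
$e=1-\sum_lw_l\phi_l$ satisfy $\|e\|_K=D$. Then $\max_l|w_l|\gtrsim1$.

\emph{Step 1: Test functions.} Choose a smooth $\chi\ge0$ with integral one,
supported in $\{|x|<\rho\}$ with $\rho<1$, and put
\[
 \psi_m(l)=\int\chi(x)\,\sigma^{(m)}(A_l\cdot x+B_l)\,dx .
\]
For $m\le N+1$ we have $|\psi_m(l)-\sigma^{(m)}(B_l)|\le C\rho a_l$, with $C$
independent of $\rho$. On $[-M,M]$, Assumption~\ref{ass} gives
$|\sigma'(B)|\gtrsim|B|$ and $|\sigma^{(m)}(B)|+|\sigma^{(m+1)}(B)|\gtrsim1$ for
$1\le m\le N$. We can thus fix $\rho$ so small that
\begin{equation}\label{eq:psi}
 |\psi_m(l)|+|\psi_{m+1}(l)|\gtrsim1\quad(1\le m\le N),\qquad
 |\psi_1(l)|+a_l|\psi_2(l)|\gtrsim a_l+|B_l| .
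\end{equation}
Let $v_1,\dots,v_m$ be unit vectors, $1\le m\le N+1$. Testing
$\partial_{v_1}\cdots\partial_{v_m}e$ against $\chi$ and integrating by parts gives
\begin{equation}\label{eq:test}
 \Bigl|\sum_{l=1}^Nw_l\,a_l^m\,\psi_m(l)\prod_{i=1}^m(\omega_l\cdot v_i)\Bigr|
 \lesssim D .
\end{equation}

\emph{Step 2: The weights $w_2,\dots,w_N$.} Fix $j\ge2$. For $i<j$, let $v_i$ be
the normalized projection of $\omega_j$ onto $\omega_i^\perp$. Then
\[
 \omega_i\cdot v_i=0,\qquad \omega_j\cdot v_i=s_{ij},\qquad
 |\omega_l\cdot v_i|\le s_{il}\quad(l>j).
\]
Put $v_j=\omega_j$. By \eqref{eq:psi}, some $m\in\{j-1,j\}$ has
$|\psi_m(j)|\gtrsim1$. For this $m$, the terms with $l<j$ vanish in
\eqref{eq:test}, and
\[
 |w_j|a_j^{m}\prod_{i<j}s_{ij}\lesssim
 D+\sum_{l>j}|w_l|a_l^{m}\prod_{i<j}s_{il}.
\]
If $m=j-1$, we multiply by $a_j$ and use $a_j\le a_l$. So the inequality holds
with $m=j$ in both cases. Define
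\[
 z_j=|w_j|\,a_j^j\prod_{i<j}s_{ij}\prod_{i>j}a_i\prod_{j\le i<N}\hat s_i .
\]
For $l>j$ we have $a_{j+1}\cdots a_l\le a_l^{l-j}$, and $\hat s_i\le s_{il}$ for
$j\le i<l$. Multiplying the inequality by the last two products in $z_j$ therefore
gives $z_j\lesssim D+\sum_{l>j}z_l$. By downward induction, $z_j\lesssim D$ for
all $j\ge2$. Put $R=a_2\cdots a_NS$. Since $a_j^{j-1}\ge a_2\cdots a_j$ and
$s_{ij}\ge\hat s_i$ for $i<j$, we obtain
\begin{equation}\label{eq:wj}
 |w_j|\,a_jR\le z_j\lesssim D,\qquad j\ge2 .
\end{equation}

\emph{Step 3: The weight $w_1$.} Apply \eqref{eq:test} with $m=1,2$ and
$v_1=v_2=\omega_1$. By \eqref{eq:psi} and \eqref{eq:wj},
\[
 |w_1|\,a_1(a_1+|B_1|)\lesssim D+\sum_{l\ge2}|w_l|a_l\lesssim D/R .
\]
Also $a_1(a_1+|B_1|)\lesssim a_j$ for $j\ge2$. Hence
$\max_j|w_j|\,a_1(a_1+|B_1|)R\lesssim D$, which proves \eqref{eq:angle}.
\end{proof}

In the plane, nearly parallel directions are too likely for
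Lemma~\ref{lem:angle} alone to give the sharp exponent. For the Gaussian we have a
second bound that does not involve angles. It is proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:gauss}
Let $\sigma(t)=e^{-t^2}$. Then $D(\bth)\gtrsim(a_1\cdots a_N)^2$ for all
$\bth\in\Theta^N$ whose neurons are linearly independent.
\end{lemma}

\begin{theorem}\label{thm:ball}
Let $d\ge2$, $N\ge1$, $M>0$, and let Assumption~\ref{ass} hold. There are $c_0>0$,
a rational $\gamma>0$ and an integer $b\ge0$ such that
\begin{equation}\label{eq:ball}
 \Prob(D\le t)\sim c_0\,t^{\gamma}\log^b(1/t)\qquad(t\downarrow0).
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] if $d\ge3$, then $\gamma=(d+1)/2$, and if $d\ge4$, then also $b=0$;
\item[(ii)] if $d=2$, then $1\le\gamma\le3/2$, and $\gamma=3/2$ when
$\sigma(t)=e^{-t^2}$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\sigma'(0)=0$, the conditions $a_1,|B_1|\le c\sqrt t$ imply
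$|1-\phi_1/\sigma(0)|\le t$ on $K$. Hence, for small $t$,
\begin{equation}\label{eq:lower}
 \Prob(D\le t)\gtrsim t^{(d+1)/2}.
\end{equation}
Let $G_0$ and $G_1$ be the Gram determinants of $(\phi_1,\dots,\phi_N)$ and
$(1,\phi_1,\dots,\phi_N)$. They are analytic and positive almost everywhere, and
$D^2=G_1/G_0$ where $G_0>0$. Thus (V) gives \eqref{eq:ball}, and
\eqref{eq:lower} gives $\gamma\le(d+1)/2$.

The radii, directions and biases are independent. After sorting the neurons by
their radii, the directions and biases are therefore still i.i.d.\ and independent
of the radii. Given $\omega_{i+1},\dots,\omega_N$, the probability of
$\hat s_i\le t$ is $O(t^{d-1})$. Integrating over $\omega_1,\omega_2,\dots$ in
turn, we find
\begin{equation}\label{eq:Smom}
 \E S^{-\nu}<\infty\qquad(0<\nu<d-1).
\end{equation}
A single unsorted neuron satisfies $\E a^{-\nu}<\infty$ for $\nu<d$, and
\[
 \Prob\bigl(a(a+|B|)\le t\bigr)\lesssim\int_0^{\sqrt t}a^{d-1}\,\frac ta\,da
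 \lesssim t^{(d+1)/2}.
\]
The joint density of the sorted radii is at most $N!$ times that of independent
radii. We apply Lemma~\ref{lem:angle} and integrate over $(a_1,B_1)$ first. For
$0<\nu\le(d+1)/2$ with $\nu<d-1$, this gives
\[
 \Prob(D\le t)\lesssim t^\nu\,(\E a^{-\nu})^{N-1}\,\E S^{-\nu}\le C_\nu t^\nu .
\]
For $d\ge4$ we can take $\nu=(d+1)/2$, and \eqref{eq:lower} then forces $b=0$. For
$d=3$ every $\nu<2$ is allowed, and for $d=2$ every $\nu<1$ is allowed. This proves
(i) and the first part of (ii).

Finally, let $d=2$ and $\sigma(t)=e^{-t^2}$. Put $\mathcal A=a_1\cdots a_N$. By
Lemmas~\ref{lem:angle} and~\ref{lem:gauss}, the event $D\le t$ almost surely
implies both $\mathcal A|B_1|S\lesssim t$ and $\mathcal A\lesssim\sqrt t$. The
variables $\mathcal A$, $B_1$ and $S$ are independent. For $0<\nu<1$,
\eqref{eq:Smom} yields
\[
 \Prob(D\le t)\le C_\nu t^\nu\,
 \E\bigl[\mathcal A^{-\nu}\mathbf 1_{\{\mathcal A\le C\sqrt t\}}\bigr]
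 \le C_\nu t^{3\nu/2}\,\E\mathcal A^{-2\nu}.
\]
The last expectation is finite because $2\nu<d$. Hence $\gamma\ge3/2$.
\end{proof}

\section{Lower bounds for the adaptive RaNN method}\label{sec:adapt}

\subsection{Nonconvergence of adaptive PIRaNNs}

A local space almost surely contains no nonzero harmonic function. After
rescaling, a trial function on a small cube must therefore be small or have large
derivatives. The next theorem shows that no choice of partition avoids this.

\begin{theorem}\label{thm:non}
Let Assumption~\ref{ass} hold, and fix $u\in L^2(\Omega)$, $u\ne0$. In both models,
the following statements hold almost surely for $\cD\in\{\nabla,\Delta\}$ and every
$\Gamma<\infty$.
\begin{itemize}
\item[(i)] $\inf_{\cP}\inf\{\|u-v\|:v\in V(\cP),\ \|\cD v\|\le\Gamma\}>0$.
\item[(ii)] If $v_j\in V(\cP_j)$, $\|\cD v_j\|\le\Gamma$, and the largest diameter
in $\cP_j$ tends to zero, then $v_j\to0$ in measure.
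\end{itemize}
In the shared model, $\inf_\cP\dist(u,V(\cP))>0$ almost surely.
\end{theorem}

\begin{proof}
There are countably many cubes. By Lemma~\ref{lem:nondeg} with $q=-1$, almost
surely every cube has $\kappa(\bth_Q)<\infty$, and $\delta_Q(u)>0$ unless $u=0$
a.e.\ on $Q$. By \eqref{eq:kappa}, the Borel--Cantelli lemma and Fubini's theorem,
almost surely
\[
 \kappa^*(x):=\sup_{\ell\ge0}2^{-\ell/2}\kappa(\bth_{Q_\ell(x)})<\infty
 \qquad\text{for a.e.\ }x.
\]
Put $\Omega_R=\{\kappa^*\le R\}$. If $v\in V(\cP)$ and $Q\in\cP$ has level $\ell$,
scaling gives
\[
 \|v\|_{L^2(Q)}\lesssim\kappa(\bth_Q)\,2^{-\ell}\|\cD v\|_{L^2(Q)}.
\]
Let $\Omega'$ be the union of the cubes of $\cP$ of level at least $m$. Summing
over those that meet $\Omega_R$, we get
\begin{equation}\label{eq:lock}
 \|v\|_{L^2(\Omega'\cap\Omega_R)}\lesssim R\,2^{-m/2}\|\cD v\| .
\end{equation}
Since $|\Omega\setminus\Omega_R|\to0$ as $R\to\infty$, this proves (ii).

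For (i), choose $R$ with $\|u\|_{L^2(\Omega_R)}\ge\|u\|/2$. Then choose $m\ge1$ so
that the bound in \eqref{eq:lock} is at most $\|u\|/4$ whenever
$\|\cD v\|\le\Gamma$. Let $\eta>0$ be the minimum of $|Q|^{1/2}\delta_Q(u)$ over
the finitely many cubes of level below $m$ on which $u$ does not vanish a.e. If
$\cP$ contains such a cube, then $\|u-v\|\ge\eta$. Otherwise $u$ vanishes a.e.\
outside $\Omega'$, and
\[
 \|u-v\|\ge\|u\|_{L^2(\Omega_R)}-\|v\|_{L^2(\Omega'\cap\Omega_R)}\ge\|u\|/4 .
\]

In the shared model, the Lebesgue differentiation theorem gives
$\delta_{Q_\ell(x)}(u)\to D(\bth)|u(x)|$ for a.e.\ $x$, and $D(\bth)>0$ almost
surely. So $\underline\delta(x)=\inf_\ell\delta_{Q_\ell(x)}(u)$ is positive for
a.e.\ $x$ with $u(x)\ne0$. By \eqref{eq:split},
$\dist(u,V(\cP))\ge\|\underline\delta\|>0$ for every $\cP$.
\end{proof}

\begin{corollary}\label{cor:non}
Let Assumption~\ref{ass} hold, and fix $u\in H^1(\Omega)$, $u\ne0$. In both models,
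almost surely,
\[
 \inf_\cP\inf_{v\in V(\cP)}\bigl(\|u-v\|+\|\nabla(u-v)\|\bigr)>0 .
\]
If $u$ solves the Poisson problem and $\lambda_{\partial\Omega}$ is bounded
uniformly in $\cP$, then almost surely the minimizers of \eqref{eq:loss} satisfy
$\inf_\cP\|u-u_\cP\|>0$. They tend to zero in measure whenever the mesh size tends
to zero.
\end{corollary}

\begin{proof}
For the first claim, either $\|\nabla(u-v)\|\ge1$, or Theorem~\ref{thm:non}
applies with $\cD=\nabla$ and $\Gamma=\|\nabla u\|+1$. For the second,
$\mathcal L(u_\cP)\le\mathcal L(0)$ gives
\[
 \|\Delta u_\cP\|\le\|f\|+
 \bigl(\|f\|^2+\lambda_{\partial\Omega}\|g\|^2_{L^2(\partial\Omega)}\bigr)^{1/2},
\]
and the theorem applies with $\cD=\Delta$.
\end{proof}

\subsection{The best rate for independent samples}\label{sec:log}

It remains to consider best $L^2$ approximation in the independent model. For
$n\ge n_0$, put
\[
 E_n(u)=\min_{\#\cP\le n}\dist(u,V(\cP)).
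\]
The minimum is taken after all samples are known.

Let $X_Q=D(\bth_Q)^2$. These are independent copies of $X=D^2\in[0,1]$. With
$c_0,\gamma,b$ from Theorem~\ref{thm:ball}, put $\beta=\gamma/2$ and
\[
 \eps_L=\Bigl(\frac{(\gamma+2)\gamma^{b-1}}{c_0\,L\log^bL}\Bigr)^{1/\gamma}.
\]
By \eqref{eq:ball}, as $L\to\infty$,
\begin{equation}\label{eq:rv}
 L\,\Prob(X\le y\eps_L^2)\longrightarrow\frac{\beta+1}{\beta}\,y^\beta .
\end{equation}
The convergence is locally uniform in $y\ge0$, since the functions are monotone
and the limit is continuous.

Fix a cube $Q_*$. A \emph{subdivision of depth $j$} is a partition $\cP$ of $Q_*$
into dyadic cubes lying at most $j$ levels below $Q_*$. The next lemma compares a
rule that decides one cube at a time with the best subdivision chosen in
hindsight.

\begin{lemma}\label{lem:tree}
\begin{itemize}
\item[(i)] There are numbers $\tau_j\le(1+o(1))\eps_j^2$ with the following
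property. Starting from $Q_*$, split a cube $Q$ with $i\ge1$ levels remaining if
and only if $X_Q>\tau_{i-1}$. The resulting subdivision of depth $j$ satisfies
\[
 \E\sum_{Q\in\cP}\frac{|Q|}{|Q_*|}X_Q=\tau_j .
\]
\item[(ii)] Fix $0<\lambda<\infty$. Let $Y_j$ be the minimum of
\[
 \sum_{Q\in\cP}\frac{|Q|}{|Q_*|}\min(X_Q/\eps_L^2,\lambda)
\]
over all subdivisions of depth $j$. Then
$\E Y_L\to(1+\lambda^{-\beta})^{-1/\beta}$ as $L\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Phi(t)=\E(t-X)_+=\int_0^t\Prob(X\le z)\,dz$.

(i) Put $\tau_0=\E X$ and $\tau_{j+1}=\E\min(X,\tau_j)=\tau_j-\Phi(\tau_j)$. The
identity for the expected cost follows by induction from independence. Since
$\Phi$ is positive and increasing on $(0,1]$, we have $\tau_j\downarrow0$ and
$\int_{\tau_{j+1}}^{\tau_j}dt/\Phi(t)\ge1$. Summing and using \eqref{eq:ball} gives
\[
 j\le\int_{\tau_j}^1\frac{dt}{\Phi(t)}
 \sim\frac{\tau_j}{\beta\,\Phi(\tau_j)}
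 \sim\frac{\beta+1}{\beta\,\Prob(X\le\tau_j)} .
\]
Comparison with \eqref{eq:rv} shows that $\tau_j\le(1+o(1))\eps_j^2$.

(ii) The best subdivision either keeps $Q_*$ or treats each child optimally. Hence
$Y_{j+1}$ has the law of
\[
 \bar Y_j-(\bar Y_j-X/\eps_L^2)_+ ,
\]
where $\bar Y_j\in[0,\lambda]$ is the mean of $2^d$ independent copies of $Y_j$,
independent of $X$. Put $p=\Prob(X\le\lambda\eps_L^2)=O(1/L)$. The subtracted term
is at most $\lambda$ and vanishes outside an event of probability $p$. The
standard deviations therefore satisfy
\[
 \sd(Y_0)\le\lambda\sqrt p,\qquad
 \sd(Y_{j+1})\le2^{-d/2}\sd(Y_j)+\lambda\sqrt p .
\]
Thus $\sd(Y_j)\le2\lambda\sqrt p$ for all $j$.

The function $\Phi_L(y)=\eps_L^{-2}\Phi(\eps_L^2y)$ has Lipschitz constant at most
$p$ on $[0,\lambda]$. By \eqref{eq:rv}, $L\Phi_L(y)\to y^{\beta+1}/\beta$ uniformly
there. With $\mu_j=\E Y_j$, we obtain, uniformly in $j$,
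\[
 \mu_{j+1}=\mu_j-\E\Phi_L(\bar Y_j)=\mu_j-\Phi_L(\mu_j)+O(p^{3/2})
 =\mu_j-\frac{\mu_j^{\beta+1}}{\beta L}+o(1/L),
\]
and $\mu_0\to\lambda$. This is a perturbed Euler scheme with step $1/L$ for
$y'=-y^{\beta+1}/\beta$, $y(0)=\lambda$. By the discrete Gronwall inequality,
$\mu_L\to y(1)=(1+\lambda^{-\beta})^{-1/\beta}$.
\end{proof}

\begin{theorem}\label{thm:log}
Let Assumption~\ref{ass} hold in the independent model. Fix $u\in H^s(\Omega)$ with
$s>0$ and $u\ne0$. Then, almost surely as $n\to\infty$,
\begin{equation}\label{eq:law}
 E_n(u)\sim C_*\|u\|\,(\log n)^{-1/\gamma}(\log\log n)^{-b/\gamma},\qquad
 C_*=\Bigl(\frac{(\gamma+2)\gamma^{b-1}d\log2}{c_0}\Bigr)^{1/\gamma},
\end{equation}
with $c_0,\gamma,b$ as in Theorem~\ref{thm:ball}. In particular,
$E_n(u)=(\log n)^{-2/(d+1)+o(1)}$ if $d\ge3$, or if $d=2$ and $\sigma$ is Gaussian.
If $d\ge4$, then $E_n(u)\sim C_*\|u\|(\log n)^{-2/(d+1)}$.
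\end{theorem}

\begin{proof}
We may assume that $s<1$. Define $L$ by $n_02^{dL}\le n<n_02^{d(L+1)}$. Then
\eqref{eq:law} is equivalent to $E_n(u)\sim\eps_L\|u\|$. Put
$m=\lceil\log^2L\rceil$, so that $2^{-m}$ decays faster than every power of $L$.

\emph{Step 1: Freezing the target.} Let $\bar u$ be the $L^2$ projection of $u$
onto the functions that are constant on the cubes of $\cQ_m$. The fractional
Poincar\'e inequality gives
\begin{equation}\label{eq:freeze}
 \|u-\bar u\|\lesssim2^{-ms}=o(\eps_L).
\end{equation}
By the Sobolev embedding on the initial cubes, $u\in L^r(\Omega)$ for some $r>2$,
and $\|\bar u\|_{L^r}\le\|u\|_{L^r}$. Hence
\begin{equation}\label{eq:ui}
 \int_U\bar u^2\lesssim|U|^{c}\qquad\text{for all measurable }U\subset\Omega .
\end{equation}
For $Q\in\cQ_m$, put $\pi_Q=\int_Q\bar u^2$. Suppose that, for each $L$, the
variables $Z_Q$, $Q\in\cQ_m$, are i.i.d.\ with values in $[0,\eps_L^{-2}]$ and with
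mean $\E Z$ bounded in $L$. By \eqref{eq:ui}, the variance of $\sum\pi_QZ_Q$ is
$O(2^{-cm}\eps_L^{-4})$, which is summable in $L$. So, almost surely,
\begin{equation}\label{eq:lln}
 \sum_{Q\in\cQ_m}\pi_QZ_Q=\|u\|^2\,\E Z+o(1).
\end{equation}

\emph{Step 2: Upper bound.} Refine uniformly to level $m$. In each $Q\in\cQ_m$,
apply the rule of Lemma~\ref{lem:tree}(i) with depth $L-m$, and let $\eps_L^2Z_Q$
be the resulting cost. This partition has at most $n$ cubes, and
\[
 \dist(\bar u,V(\cP))^2=\eps_L^2\sum_{Q\in\cQ_m}\pi_QZ_Q,\qquad
 \E Z=\tau_{L-m}/\eps_L^2\le1+o(1).
\]
By \eqref{eq:freeze} and \eqref{eq:lln}, $E_n(u)\le(1+o(1))\eps_L\|u\|$.

\emph{Step 3: Lower bound on coarse cubes.} Fix $\lambda\in\mathbb N$. Let $\cP$ be
any partition with at most $n$ cubes. Let $\cP_c$ consist of its cubes of level
below $m$, and let $\cP_f=\cP\setminus\cP_c$. Denote their unions by $\Omega_c$ and
$\Omega_f$. All $o(1)$ terms below are uniform in $\cP$.

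Define $\xi_Q$ by $|Q|\delta_Q(u)^2=\xi_Q^2\int_Qu^2$, with $\xi_Q=1$ if the
integral vanishes. By \eqref{eq:anti}, $\Prob(\xi_Q\le t)\le Ct^c$ for every $Q$.
By the Borel--Cantelli lemma and Fubini's theorem, almost surely a.e.\ $x$ has a
number $c(x)>0$ such that $\xi_{Q_\ell(x)}\ge c(x)(\ell+1)^{-2/c}$ for all $\ell$.
Therefore $\underline\xi_m(x)=\min_{\ell<m}\xi_{Q_\ell(x)}$ satisfies
$\underline\xi_m(x)/\eps_L\to\infty$ for a.e.\ $x$. By dominated convergence, the
integral of $u^2$ over $\{\underline\xi_m^2<\lambda\eps_L^2\}$ tends to zero. Since
$\int_Qu^2\ge\pi_Q$ for $Q\in\cQ_m$, we obtain
\begin{equation}\label{eq:coarse}
 \sum_{Q\in\cP_c}|Q|\delta_Q(u)^2\ge\int_{\Omega_c}\underline\xi_m^2u^2
 \ge\eps_L^2\Bigl(\lambda\sum_{Q\in\cQ_m,\,Q\subset\Omega_c}\pi_Q-o(1)\Bigr).
\end{equation}

\emph{Step 4: Lower bound on fine cubes.} For $Q\in\cQ_m$, now let $Z_Q\le\lambda$
be the variable $Y_L$ of Lemma~\ref{lem:tree}(ii) with $Q_*=Q$. The cubes of $\cP$
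of level above $L+m$ fill at most $n$ cubes of level $L+m$, whose total volume is
$O(2^{-dm})$. Replacing them by these ancestors gives a subdivision of depth $L$
of every cube of $\cQ_m$ in $\Omega_f$. By \eqref{eq:ui}, the replacement changes
$\sum_{Q\in\cP_f}\min(X_Q/\eps_L^2,\lambda)\int_Q\bar u^2$ by $o(1)$. Hence
\begin{equation}\label{eq:fine}
 \sum_{Q\in\cP_f}|Q|\delta_Q(\bar u)^2=\sum_{Q\in\cP_f}X_Q\int_Q\bar u^2
 \ge\eps_L^2\Bigl(\sum_{Q\in\cQ_m,\,Q\subset\Omega_f}\pi_QZ_Q-o(1)\Bigr).
\end{equation}
The function that equals $u$ on $\Omega_c$ and $\bar u$ on $\Omega_f$ lies within
$o(\eps_L)$ of $u$. Adding \eqref{eq:coarse} and \eqref{eq:fine}, and using
$Z_Q\le\lambda$ on $\Omega_c$, we find
\[
 \eps_L^{-2}E_n(u)^2\ge\sum_{Q\in\cQ_m}\pi_QZ_Q-o(1).
\]
By \eqref{eq:lln} and Lemma~\ref{lem:tree}(ii), the right side tends almost surely
to $(1+\lambda^{-\beta})^{-1/\beta}\|u\|^2$. Letting $\lambda\to\infty$ completes
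the proof.
\end{proof}

\begin{remark}
The partition in Step~2 does not depend on $u$. To leading order, then, no
information about the solution improves on a mesh that keeps the cubes with a
favorable sample. A polynomial and a corner singularity of equal $L^2$ norm have
the same asymptotic error. In the cases where $\gamma=(d+1)/2$, the exponent for
$N$ neurons per element equals that for one neuron.
\end{remark}

\subsection{RaNNs enriched by polynomials}

The natural repair is to replace $V(\bth_Q)$ by $\Pi_q+V(\bth_Q)$. The case $q=0$
is an output bias. Let $E_n^{q,k}(u)$ be the best error in the broken $H^k$
seminorm for these spaces, over all partitions with at most $n$ cubes.

\begin{theorem}\label{thm:poly}
Let Assumption~\ref{ass} hold, and let $0\le k\le q$ be integers. Let
$u\in C^{q+1}(\overline\Omega)$ have a derivative of order $q+1$ that is not
identically zero. In both models, there are $C,c>0$ such that, for all $n\ge n_0$
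and $t>0$,
\[
 E_n^{q,k}(u)\le Cn^{-(q+1-k)/d},\qquad
 \Prob\bigl(E_n^{q,k}(u)\le t\,n^{-(q+1-k)/d}\bigr)\le Ct^c .
\]
\end{theorem}

\begin{proof}
Taylor polynomials on a uniform partition give the upper bound. For the lower
bound, put $r=q+1-k\ge1$. Choose a dyadic cube $Q_*$ and a multi-index $\alpha$
with $|\alpha|=q+1$ such that $|\partial^\alpha u|\ge c$ on $Q_*$. For
$Q\subset Q_*$ of level $\ell$, testing against $\partial^\alpha\chi$, with $\chi$
as in Lemma~\ref{lem:angle}, gives
\[
 \dist_K(u\circ T_Q^{-1},\Pi_q)\gtrsim2^{-\ell(q+1)}.
\]
After decreasing the constant, this also holds for the finitely many ancestors of
$Q_*$.

For these cubes, let $\xi_Q$ be the ratio of the two distances in \eqref{eq:anti}
with $\varphi=u\circ T_Q^{-1}$. Since $\Pi_{k-1}\subset\Pi_q$, the Poincar\'e
inequality and scaling show that every local trial function $v$ satisfies
\[
 |u-v|_{H^k(Q)}\gtrsim|Q|^{1/2}\,\xi_Q\,2^{-\ell r}.
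\]
Choose $L\ge0$ with $2^{dL}\lesssim n$ such that $n$ cubes of level above $L$ have
total volume at most $|Q_*|/2$. Call $x\in Q_*$ exceptional if
$\xi_{Q_\ell(x)}\le t2^{-(L-\ell)r}$ for some $\ell\le L$. By \eqref{eq:anti}, this
has probability $O(t^c)$ for each $x$, uniformly in $L$. By Markov's inequality,
outside an event of probability $O(t^c)$ the exceptional set has volume at most
$|Q_*|/4$. For every partition with at most $n$ cubes, a quarter of $Q_*$ then
consists of nonexceptional points in cubes of level at most $L$. Thus
$E_n^{q,k}(u)\gtrsim t2^{-Lr}\gtrsim t\,n^{-r/d}$. Rescaling $t$ proves the claim.
\end{proof}

\begin{remark}
Nearly equal convergence rates in $L^2$ and $H^1$ are observed in
\cite[Example~2]{BD}. Our results show that such algebraic rates cannot persist
under refinement at fixed $N$ and $M$. Without polynomials there is no algebraic
rate in either norm. With them, each derivative costs one order, as it does for
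finite elements. This does not conflict with the reported computations. We have
not estimated how $C_*$ or the lower bounds in Theorem~\ref{thm:non} depend on
$N$. For large $N$ they may lie far below the accuracy of an experiment.
\end{remark}

\section{Conclusion}\label{sec:con}

We have analyzed dyadic refinement for RaNNs with a PoU when the number of neurons
and the reference sampling scale are fixed. For the Poisson problem with a bounded
boundary penalty, the least-squares solutions almost surely fail to converge to a
nonzero solution, whatever the marking strategy. Independent samples allow best
$L^2$ approximations to converge, but only according to the logarithmic law
\eqref{eq:law}. A convergent version of the method must therefore leave this
setting, for example by increasing $N$, shrinking $M$ with the mesh, or adding
polynomials.

Some questions remain open. For the difference of two $\tanh$ functions in $d=2$,
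we have located the exponent $1/\gamma$ only in $[2/3,1]$, and we conjecture that
it equals $2/3$. The power $b$ of the iterated logarithm is undetermined for
$d=2,3$. We have also not treated anisotropic refinement, redrawing on unrefined
cubes, or the effects of quadrature and rounding.

\appendix

\section{Proof of Lemma~\ref{lem:act}}\label{app:A}

\begin{proof}
For the Gaussian, the claim follows because Hermite polynomials have simple zeros.
The second function equals $2\sinh1/(\cosh2t+\cosh1)$, so it is analytic and
positive, and its only critical point is $0$. It remains to show that
$\sigma^{(m)}$ has simple zeros for $m\ge1$. Put
\[
 g(z)=\Bigl(z\frac{d}{dz}\Bigr)^m\frac1{1+z}=\frac{zH(z)}{(1+z)^{m+1}} .
\]
We have $g(z)\sim-z$ at $0$ and $g(z)\sim(-1)^m/z$ at infinity. So
$H\in\mathbb Z[z]$ has degree $m-1$ and leading coefficient $(-1)^m$. Rolle's
theorem, applied to the derivatives of $1/(1+e^t)$, shows that $H$ has $m-1$
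distinct positive zeros.

For a parameter $r>1$, write
\[
 g(z/r)-g(rz)=\frac{z\,R(z,r)}{(1+z/r)^{m+1}(1+rz)^{m+1}},
\]
where
\[
 R(z,r)=r^{-1}H(z/r)(1+rz)^{m+1}-rH(rz)(1+z/r)^{m+1}.
\]
At $z=e^{2t}$ and $r=e$, the left side equals $2^{-m-1}\sigma^{(m)}(t)$. As a
polynomial in $z$, $R$ has degree $2m$ and leading coefficient
$(-1)^m(r-r^{-1})$. Its discriminant belongs to $\mathbb Z[r,r^{-1}]$.

Let $r\to\infty$. At $z=r\zeta$ and $z=\zeta/r$, the function $g(z/r)-g(rz)$ tends
to $g(\zeta)$ and $-g(\zeta)$, respectively, locally uniformly for
$\zeta\in\mathbb C\setminus\{0,-1\}$. Also,
\[
 r\bigl(g(z/r)-g(rz)\bigr)\to-z-(-1)^m/z
\]
locally uniformly for $z\ne0$. By Hurwitz's theorem, for large $r$ the polynomial
$R(\cdot,r)$ has $m-1$ distinct zeros of size $r$, another $m-1$ of size $1/r$, and
two of size $1$. All its $2m$ zeros are then distinct, so the discriminant is not
identically zero. Since $e$ is transcendental, the discriminant does not vanish at
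$r=e$.
\end{proof}

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:B}

We use two known results.
\begin{quote}
\textbf{(C)} (Curve selection \cite{Loj}.) If $z_0$ lies in the closure of a
semianalytic set $Z\subset\R^k$, there is a real analytic curve $z(\tau)$ with
$z(0)=z_0$ and $z(\tau)\in Z$ for all small $\tau>0$.

\textbf{(Z)} (Kalai, Moitra and Valiant \cite{KMV}.) A nontrivial real linear
combination of $k+1$ Gaussian densities on $\R$ with distinct variances has at
most $2k$ real zeros.
\end{quote}
Strict sign changes survive small perturbations, and a constant is a locally
uniform limit of Gaussians. So (Z) implies that a constant plus a combination of
any $k$ Gaussians has at most $2k$ sign changes.

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
\emph{Step 1: Reduction to a curve.} Suppose that the lemma fails. With $G_0,G_1$
as in the proof of Theorem~\ref{thm:ball}, the semianalytic set
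\[
 \Bigl\{(\bth,\eta)\in\Theta^N\times(0,1):\ G_0>0,\
 G_1<\eta\,G_0\prod_i|A_i|^4\Bigr\}
\]
has a limit point with $\eta=0$. By (C), there is an analytic curve $\bth(\tau)$
along which $G_0>0$, all $A_i\ne0$, and $D=o(\prod_i|A_i|^2)$ as $\tau\downarrow0$.
Let $A_i(\tau)$ vanish to order $\nu_i$ at $0$. Relabel so that
$\nu_1\ge\dots\ge\nu_N$, and put $\nu_{N+1}=0$.

By Cramer's rule, the optimal weights $w_i(\tau)$ are meromorphic at $0$. Thus
$1-\sum_iw_i\phi_i$ has a Laurent expansion in $\tau$ whose coefficients are entire
functions of $x$. Since its norm is $o(\tau^{2\sum\nu_i})$,
\begin{equation}\label{eq:contra}
 \text{the coefficient of $\tau^j$ vanishes identically for all }
 j\le2\textstyle\sum_i\nu_i .
\end{equation}
Choose a unit vector $v$ such that each $\alpha_i(\tau)=A_i(\tau)\cdot v$ has order
exactly $\nu_i$. For $1\le k\le N$ and integers $0\le\rho\le\nu_k$, put
\[
 f_{k,\rho}(\tau,y)=1-\sum_{i\le k}w_i(\tau)\,
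 \sigma\bigl(\tau^{-\rho}\alpha_i(\tau)\,y+B_i(\tau)\bigr),
\]
and put $f_{0,\rho}=1$ for all $\rho$. Each $f_{k,\rho}$ has a Laurent expansion in
$\tau$ with coefficients entire in $y$. It is not identically zero, since it tends
to $1$ as $y\to\infty$ for fixed small $\tau>0$. Let $T_k(\rho)$ be the least power
of $\tau$ that occurs. We shall prove that $T_N(0)\le2\sum_i\nu_i$, which
contradicts \eqref{eq:contra} on the line $x=yv$.

\emph{Step 2: Changing the scale.} We claim that the leading coefficient of
$f_{k,\rho}$ vanishes at $y=0$ to an order $m\le2k$. We use the classical splitting
of a multiple zero under the backward heat flow. Write
$\tilde\alpha_i=\tau^{-\rho}\alpha_i$, which is analytic at $\tau=0$, and put
\[
 U(\tau,s,y)=1-\sum_{i\le k}\frac{w_i}{\sqrt{1-4s\tilde\alpha_i^2}}
 \exp\Bigl(-\frac{(\tilde\alpha_iy+B_i)^2}{1-4s\tilde\alpha_i^2}\Bigr)
\]
for small $|s|$. Then $\partial_sU=-\partial_y^2U$ and $U|_{s=0}=f_{k,\rho}$. Each
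Laurent coefficient $U_j(s,y)$ is an analytic solution of the same equation, so it
is determined by its values at $s=0$. Hence $U_j=0$ for $j<T:=T_k(\rho)$, and
$U_T(0,y)=c_1y^m+O(y^{m+1})$ with $c_1\ne0$. The Taylor series of $U_T$ gives
\[
 s^{-m/2}\,U_T(s,\sqrt s\,y)\longrightarrow c_1\,e^{-\partial_y^2}y^m
 \qquad(s\downarrow0),
\]
locally uniformly in $y$. The limit is a rescaled Hermite polynomial, with $m$
simple real zeros. So $U_T(s,\cdot)$ has at least $m$ sign changes for a small
fixed $s>0$, and so does $U(\tau,s,\cdot)$ for small $\tau>0$. The latter function
is a constant plus a combination of $k$ Gaussians. By (Z), $m\le2k$.

The coefficient of $y^m$ in $f_{k,\rho}$ has order $T_k(\rho)$ in $\tau$. Passing
from $\rho$ to $\rho'\le\rho$ multiplies it by $\tau^{m(\rho-\rho')}$. Therefore
\begin{equation}\label{eq:scale}
 T_k(\rho')\le T_k(\rho)+2k(\rho-\rho'),\qquad0\le\rho'\le\rho\le\nu_k .
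\end{equation}

\emph{Step 3: Adding a block of neurons.} Suppose that
$\nu_{k+1}=\dots=\nu_{k'}=\rho$, and that $k=0$ or $\nu_k>\rho$. For $i\le k$ we
have $\tau^{-\rho}\alpha_i=O(\tau)$, so every Laurent coefficient of $f_{k,\rho}$
is a polynomial in $y$. For $k<i\le k'$, the slope $\tau^{-\rho}\alpha_i$ has a
nonzero limit. Every Laurent coefficient of $f_{k',\rho}-f_{k,\rho}$ is therefore a
finite sum of polynomials times Gaussians, and tends to zero as $y\to\infty$. It
cannot cancel a nonzero polynomial. Hence
\begin{equation}\label{eq:block}
 T_{k'}(\rho)\le T_k(\rho).
\end{equation}

Start from $T_0=0$. For each maximal block of equal $\nu_i$ in turn, apply
\eqref{eq:block} to add the block, and then \eqref{eq:scale} to pass to the next
value of $\nu$. This gives
\[
 T_N(0)\le\sum_{k=1}^N2k(\nu_k-\nu_{k+1})=2\sum_{i=1}^N\nu_i ,
\]
which is the required contradiction.
\end{proof}

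\end{document}
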